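\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\CMA}{\mathsf{CMA}}
\newcommand{\RF}{\mathsf{RF}}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\Good}{\textsf{Good}}
\newcommand{\Bad}{\textsf{Bad}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Asymptotically Sharp Competitive Ratios for Minimizing\\
the Maximum Age-of-Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online scheduling of updates to $N$ mobile users whose channels
and locations are chosen by an adversary. The scheduler does not see the
current channel states, and in every slot it pays the largest
Age-of-Information among the users. Bhattacharjee and Sinha placed the optimal
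competitive ratio between $\Omega(N/\ln N)$ and $2N$. We close this gap,
including the leading constant. For deterministic policies the optimal ratio is
exactly $2N-1$. For randomized policies against an oblivious adversary, it is
$(\frac{2}{e-1}+o(1))N$ when the scheduler learns only the outcomes of its own
transmissions, and $(2+o(1))N/\ln N$ when it learns all channel states after
each slot. The results hold for any number of cells. The randomized policies
require the base stations to share their observations and random choices.
\end{abstract}

\section{Introduction}

A network that carries status updates should keep every one of its users well
informed. The \emph{Age-of-Information} (AoI) of a user is the time since its
last update \cite{sun}, so the natural objective is to keep the maximum AoI
small. When no reliable model of the channels or of user movement is available,
a scheduler can be judged by its competitive ratio against an optimal offline
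schedule. This paper asks how small that ratio can be.

The closest work is by Bhattacharjee and Sinha \cite{bs}, who introduced the
problem; see also their longer paper \cite{sb}. They proved that the greedy
Cellular Max-Age ($\CMA$) policy is $2N$-competitive and that every online
policy, even a randomized one, has ratio $\Omega(N/\ln N)$. To our knowledge,
these are the best bounds to date. For the \emph{average} AoI, adversarial
channels were studied by Banerjee, Bhattacharjee and Sinha \cite{bbs} and, with
known current channel states, by Mandal, Bhattacharjee and Sinha \cite{mbs}.
For static users with stochastic erasure channels, the Max-Age policy minimizes
the maximum AoI \cite{ssj}.

\head{Contributions:} We determine the optimal ratio exactly for deterministic
policies, and up to a factor $1+o(1)$ as $N\to\infty$ for randomized policies
against an oblivious adversary. The randomized answer depends on what the
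scheduler learns about the past, which \cite{bs} describes only as causal
information. We treat both natural readings: acknowledgments (ACKs) of the
scheduler's own transmissions, and delayed channel state information (CSI) for
all users. With ACKs, the lower bound of \cite{bs} rises by a factor of order
$\ln N$, and the upper bound falls from $2N$ to about $1.164N$. With delayed
CSI, the upper bound falls by a factor of about $\ln N$.
Table~\ref{tab} lists the results. Unlike $\CMA$, our randomized policies need
coordination between the base stations, and their guarantees beat $2N-1$ only
for large $N$.

\begin{table}[ht]
\centering
\caption{Bounds on the optimal competitive ratio, for any number of cells.
Here $H_N=\sum_{j\le N}1/j$, and the implied constants are absolute.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lccc}
\toprule
Policies & Upper bound & Lower bound & Reference\\
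\midrule
Online & $2N$ & $\Omega(N/\ln N)$ & \cite{bs}\\
\midrule
Deterministic, either feedback & $2N-1$ & $2N-1$
 & Thms.~\ref{thm:cma}, \ref{thm:detlb}\\
Randomized, ACKs & $\frac{2N}{e-1}+O(N^{3/4})$ & $\frac{2N}{e-1}-O(\sqrt N)$
 & Thms.~\ref{thm:rand}, \ref{thm:randlb}\\
Randomized, delayed CSI
 & $\big(2+O(\frac{\ln\ln N}{\ln N})\big)\frac{N}{\ln N}$
 & $\frac{2N}{H_N}-O(\sqrt N)$ & Thms.~\ref{thm:rand}, \ref{thm:randlb}\\
\bottomrule
\end{tabular}
\end{table}

The constants come from card guessing. Diaconis and Graham \cite{dg} showed that
a player who guesses $N$ distinct shuffled cards in turn can expect at best
$\sum_{j=1}^N1/j!\approx e-1$ correct guesses with yes/no feedback, and $H_N$
if each card is shown after the guess. Our randomized converse repeats their
game, and our scheduling rules adapt their optimal strategies to many cells and
many simultaneously \Good{} channels. The main difficulty is that the scheduler
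does not know when a game starts or how long it lasts. Lemma~\ref{lem:main}
shows how to overcome this without losing the leading constant. Its tools
(randomly shifted grids, a quadratic potential and a positive definite kernel)
are standard. The deterministic upper bound is the argument of \cite{bs} with a
slightly tighter count; the new part there is the matching converse.

\section{System Model}

We use the model of \cite{bs}. There are $N\ge2$ users and $M\ge1$ disjoint
cells, each with one base station (BS). An input $\sigma$ specifies, for each
slot $t=1,\dots,T$, the cell of every user and the state of its channel, \Good{}
or \Bad. In each slot, each BS schedules at most one user in its cell. A
scheduled user with a \Good{} channel is \emph{served} a fresh packet, and we
call this event a \emph{delivery}.

An online policy sees the current locations, but not the current channel states
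or the horizon $T$. With \emph{ACK feedback}, it learns after each slot which
users were served. With \emph{delayed CSI}, it learns after each slot the states
of all $N$ channels in that slot. The BSs may share observations and random
choices.

\head{Cost Metric:} The age of user $i$ starts at $h_i(0)=1$. We have $h_i(t)=1$
if $i$ is served in slot $t$, and $h_i(t)=h_i(t-1)+1$ otherwise. Let
$C(t)=\max_ih_i(t)$ and $\Cost=\sum_{t=1}^TC(t)$. Writing $(s,t]$ for the slots
$s+1,\dots,t$, we have
\begin{equation}\label{eq:count}
C(t)=\#\{s\in\{0,\dots,t\}:\text{ some user is not served in }(s,t]\}.
\end{equation}

\head{Performance index:} Let $\OPT$ be an optimal offline schedule for
$\sigma$. The competitive ratio of a policy $\mathcal A$ is
\[
\eta^{\mathcal A}=\sup_\sigma
\frac{\E\,\Cost^{\mathcal A}(\sigma)}{\Cost^{\OPT}(\sigma)},
\]
where the supremum is over all finite inputs and the expectation is over the
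random choices of $\mathcal A$. The adversary is thus oblivious: it knows the
policy but not its random choices. No additive constant is allowed.

We write $a(t)\ge1$ for the maximum age under $\OPT$. An interval of slots is a
\emph{cover} if $\OPT$ serves every user in it. For $1\le\tau\le t$,
\begin{equation}\label{eq:cover}
(t-\tau,t]\text{ is a cover}\iff a(t)\le\tau .
\end{equation}

\section{Achievability}

\subsection{Deterministic policies}

Under $\CMA$, each BS schedules the oldest user in its cell, with ties broken by
a fixed order. The policy needs only ACKs.

\begin{theorem}\label{thm:cma}
For all $N\ge2$ and $M\ge1$, $\eta^{\CMA}\le2N-1$.
\end{theorem}

\begin{proof}
We use the super-intervals of \cite{bs}. Set $T_j=0$ for $j\le0$. For $j\ge1$,
let $\mu_j$ be the oldest user in the network after slot $T_{j-1}$, under the
same tie-breaking order. It is scheduled in every slot until it is served, say
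in slot $T_j$. If it is not served by slot $T$, put $T_j=T+1$ and stop. Let
$d_j=T_j-T_{j-1}$, so that $\sum_jd_j=T+1$.

At time $T_{j-1}$, the last service of $\mu_j$ (taken as $0$ if there was none)
is no earlier than $T_{j-N}$. Otherwise $j>N$ and none of
$\mu_{j-N},\dots,\mu_{j-1}$ equals $\mu_j$. Then $\mu_p=\mu_q$ for some
$j-N\le p<q<j$. Having been served in slot $T_p$, this user is strictly younger
than $\mu_j$ after slot $T_{q-1}$, which contradicts the definition of $\mu_q$.

For $T_{j-1}\le t<T_j$, the channel of $\mu_j$ is \Bad{} throughout
$(T_{j-1},t]$. Hence
\[
a(t)\ge t-T_{j-1}+1,\qquad C(t)\le(t-T_{j-1}+1)+\sum_{l=1}^{N-1}d_{j-l}.
\]
Put $F=\sum_jd_j(d_j+1)/2-1$, where the $-1$ removes the term $t=0$. Summing
over $t$ and using $2d_jd_{j-l}\le d_j^2+d_{j-l}^2$ gives $\Cost^{\OPT}\ge F$
and $\Cost^{\CMA}\le F+(N-1)\sum_jd_j^2$. Finally,
$\sum_jd_j^2=2F+2-(T+1)\le2F$.
\end{proof}

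\subsection{Randomized policies}

\begin{theorem}\label{thm:rand}
For all sufficiently large $N$ and every $M\ge1$, there are randomized online
policies whose competitive ratios against an oblivious adversary are at most
\[
\frac{2N}{e-1}+O(N^{3/4})\ \text{ with ACK feedback},\qquad
\Big(2+O\Big(\frac{\ln\ln N}{\ln N}\Big)\Big)\frac N{\ln N}
\ \text{ with delayed CSI}.
\]
The threshold on $N$ and the implied constants are absolute.
\end{theorem}

Both policies are instances of one scheme, which we call \textsf{Random Frames}
($\RF$). It cuts time into \emph{frames} and restarts a \emph{frame rule}, with
fresh randomness, in each of them. Its parameters are integers $1\le n\le N$,
$r_0\ge1$, $B\ge9$ and reals $w,\rho\ge1$. Put $\kappa=B^3$ and $k=\rho\kappa$.

\head{Turns and credit:} Split the users into $n$ nonempty groups of size at
most $\lceil N/n\rceil$. The groups take \emph{turns} in cyclic order. The
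\emph{pool} consists of the members of the current group that have not yet been
served in the current turn. The frame rule schedules only pool users. Once the
pool is empty, the BSs idle until the next frame, which opens the next turn.

The last $r_0$ deliveries of a turn earn $w$ units of \emph{credit} each, and
the other deliveries earn one unit each. Simultaneous deliveries are ordered
arbitrarily. The extra credit compensates for the slower progress on a small
pool. Let $S(t)$ be the credit earned in slots $1,\dots,t$.

If some user is not served in $(s,t]$, then this interval does not contain $n$
complete turns. Its deliveries therefore belong to at most $n+1$ consecutive
turns, and
\begin{equation}\label{eq:Q}
S(t)-S(s)\le Q:=N+\lceil N/n\rceil+(n+1)wr_0 .
\end{equation}

\head{Blocks and frames:} The policy maintains
\[
y(t)=\sum_{s=0}^te^{-(S(t)-S(s))/k},
\]
that is, $y(0)=1$ and $y(t)=1+e^{-(S(t)-S(t-1))/k}y(t-1)$. It divides time into
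consecutive \emph{blocks}. For the block that starts after slot $u$, it sets
\[
\Delta=\max\{1,\lfloor y(u)/\kappa\rfloor\},\qquad L=B\Delta,
\]
and the block is $(u,u+L]$. It then draws $(\tau,\theta)$ uniformly from the
$\Delta(\Delta+1)/2$ integer pairs with $0\le\theta<\tau\le\Delta$. The frames
are obtained by cutting the block after every slot $t\equiv\theta\pmod\tau$.

We say that the frame rule has \emph{yield} $\rho$ if the following holds for
every input. Conditionally on the history before a frame and on its endpoints,
if the frame is a cover, then the credit $X$ earned in it satisfies
\begin{equation}\label{eq:yield}
\E\,e^{-\lambda X}\le e^{-\lambda\rho}
\qquad\text{for all }0<\lambda\le2/\kappa .
\end{equation}

\begin{lemma}\label{lem:main}
If the frame rule has yield $\rho$, then
$\displaystyle\eta^{\RF}\le\frac{2(Q/\rho+B^3)}{1-8/B}$.
\end{lemma}

The following calculation motivates the design. If $a(t)$ has average $\bar a$,
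then by \eqref{eq:cover} the frames that are covers occur at a rate of at least
about $2(\Delta-\bar a)/\Delta^2$ per slot. This equals $1/(2\bar a)$ at
$\Delta=2\bar a$, and then a credit of $Q$ takes about $2\bar aQ/\rho$ slots to
earn. The role of $y$ is to tune $\Delta$ without knowing $\bar a$.

\begin{proof}
Fix $\sigma$ and let $Y=\sum_{t=0}^Ty(t)$. We bound the cost by $Y$, and then
$\E Y$ by the cost of $\OPT$.

\head{Step 1: comparing the cost with $Y$.} We claim that on every sample path
\begin{equation}\label{eq:kernel}
\Cost^{\RF}\le(1+Q/k)\,Y .
\end{equation}
For real $z$ let $G(z)=\sum_{s,t=0}^Te^{-|S(t)-S(s)-z|/k}$. The function
$e^{-|x|/k}$ is the characteristic function of a Cauchy distribution $\pi$.
Hence
\[
G(z)=\int\Big|\sum_{t=0}^Te^{\mathrm i\omega S(t)}\Big|^2
e^{-\mathrm i\omega z}\,d\pi(\omega)\le G(0)=2Y-(T+1).
\]
Let $\nu$ be the measure with density $1/(2k)$ on $[-Q,Q]$ and an atom of mass
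$1/2$ at each of $\pm Q$. Its total mass is $1+Q/k$. Direct integration shows
that $\int e^{-|x-z|/k}\,d\nu(z)=1$ whenever $|x|\le Q$.

Let $V$ be the number of pairs $0\le s\le t\le T$ with $S(t)-S(s)\le Q$. There
are $2V-(T+1)$ ordered pairs with $|S(t)-S(s)|\le Q$, so
\[
2V-(T+1)\le\int G\,d\nu\le(1+Q/k)\big(2Y-(T+1)\big).
\]
Thus $V\le(1+Q/k)Y$. By \eqref{eq:count} and \eqref{eq:Q}, $\Cost^{\RF}\le V$,
which proves \eqref{eq:kernel}.

\head{Step 2: the drift over one block.} Condition on the history up to the
start of a block $(u,u+L]$ with $u+L\le T$, before $(\tau,\theta)$ is drawn.
This fixes $y:=y(u)$, $\Delta$, $L$ and $A:=\sum_{t=u+1}^{u+L}a(t)$. We claim
that
\begin{equation}\label{eq:drift}
\E\bigg[\Big(1-\frac7B\Big)\sum_{t=u+1}^{u+L}y(t)
+\frac{y(u+L)^2-y^2}{2}\bigg]\le2\kappa A .
\end{equation}
Throughout the block, $y(t)\le y+L$. If $y<\kappa$, then $L=B$ and the left side
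is at most
\[
L\big[(1-7/B)(\kappa+B)+\kappa+B/2\big]\le2\kappa L\le2\kappa A.
\]

Now let $y\ge\kappa$ and put $x=y/\kappa$. Then $\Delta\le x<\Delta+1$ and
$L\le y/B^2$. If $\tau\ge\Delta/B$, let $Z$ be the number of frames in the block
that have length $\tau$ and are covers. Otherwise let $Z=0$. In both cases
$Z\le B^2$.

Consider a slot $t$ of the block and an integer $\ell$ with
\[
\max\{a(t),\Delta/B\}\le\ell\le\min\{\Delta,t-u\}.
\]
With probability $2/(\Delta(\Delta+1))$ the policy draws
$(\tau,\theta)=(\ell,\,t\bmod\ell)$, and then $(t-\ell,t]$ is a frame counted by
$Z$, by \eqref{eq:cover}. If $t-u\ge\Delta$, there are at least
$\Delta+1-a(t)-\Delta/B$ such integers $\ell$. For the other $\Delta-1$ slots,
this expression overestimates their number by at most $\Delta$. Since
$\Delta^2=L\Delta/B$, the number of pairs $(t,\ell)$ is at least
\[
L(\Delta+1)-A-\frac{2L\Delta}B\ \ge\
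(\Delta+1)\Big[\Big(1-\frac2B\Big)L-\frac Ax\Big].
\]
It follows that
\begin{equation}\label{eq:Z}
x\,\E Z\ge\Delta\,\E Z\ge2\Big(1-\frac2B\Big)L-\frac{2A}x .
\end{equation}

Let $X=S(u+L)-S(u)$. Given $(\tau,\theta)$, the frames are fixed, and so is the
set of frames counted by $Z$. Apply \eqref{eq:yield} with $\lambda=2/k$ to these
frames successively; the other frames earn nonnegative credit. This gives
\[
\E\,e^{-2X/k}\le\E\,e^{-2Z/\kappa}
\le1-\Big(1-\frac1B\Big)\frac{2\,\E Z}\kappa ,
\]
where the last step uses $e^{-z}\le1-z+z^2/2$ and $0\le2Z/\kappa\le2/B$. We have
$y(u+L)\le e^{-X/k}y+L$ and $y^2/\kappa=yx$. Together with \eqref{eq:Z}, these
give
\begin{align*}
\E\,\frac{y(u+L)^2-y^2}2
&\le yL+\frac{L^2}2-\Big(1-\frac1B\Big)y\,x\,\E Z\\
&\le yL+\frac{L^2}2-2\Big(1-\frac3B\Big)yL+2\kappa A\\
&\le2\kappa A-\Big(1-\frac6B-\frac1{2B^2}\Big)yL .
\end{align*}
The sum of $y(t)$ over the block is at most $(1+B^{-2})yL$, and
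$(1-\frac7B)(1+B^{-2})\le1-\frac6B-\frac1{2B^2}$. This proves \eqref{eq:drift}.

\head{Step 3: summing over the blocks.} If the horizon cuts the last block
short, so that $u<T<u+L$, then
\[
\sum_{t=u+1}^Ty(t)\le\frac{y(u)^2}2+2\kappa\sum_{t=u+1}^Ta(t).
\]
Indeed, if $y(u)<\kappa$, each term on the left is at most $\kappa+B\le2\kappa$.
Otherwise their sum is at most $(1+B^{-2})y(u)^2/B^2\le y(u)^2/2$.

There are at most $T$ blocks, and whether a block ends by slot $T$ is determined
at its start. We may therefore add \eqref{eq:drift} over the complete blocks,
add the last inequality, and take expectations. The squares telescope. As
$y(0)=1$ and $\Cost^{\OPT}\ge1$,
\[
(1-7/B)\,\E Y\le2\kappa\,\Cost^{\OPT}+\tfrac32\le2(\kappa+1)\,\Cost^{\OPT}.
\]
By \eqref{eq:kernel},
\[
\eta^{\RF}\le\frac{2(Q/\rho+\kappa)(1+1/\kappa)}{1-7/B}
\le\frac{2(Q/\rho+B^3)}{1-8/B}.\qedhere
\]
\end{proof}

It remains to construct the two frame rules.

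\head{The rule for ACK feedback:} At the start of the frame, list the pool in a
uniformly random order $i_1,\dots,i_r$. In each slot, each BS schedules the
first user on the list that is in its cell and still in the pool, if there is
one. In a single cell this is the yes/no strategy of \cite{dg}, run in a random
order.

\begin{lemma}\label{lem:ack}
This rule makes at least one delivery in every frame that is a cover. With
$r_0=1$ and $w=2$, it has yield $\rho=e-1-7/\kappa$.
\end{lemma}

\begin{proof}
For each pool user $i$, fix a slot $t(i)$ of the frame in which $\OPT$ serves
$i$. Let $J\ge1$ be the largest $j$ with $t(i_1)\le\dots\le t(i_j)$. Any $j$
users have at least one such ordering, so $\Prob(J\ge j)\ge1/j!$ for $j\le r$.

We show by induction on $j\le J$ that $i_j$ is served no later than slot
$t(i_j)$. Suppose that $i_j$ is still in the pool when that slot begins. By
induction, any $i_l$ with $l<j$ that is also still in the pool has
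$t(i_l)=t(i_j)$. Since $\OPT$ serves both users in this slot, they are in
different cells. So $i_j$ is scheduled, and its channel is \Good.

The rule thus makes at least $J$ deliveries. With $r_0=1$ and $w=2$ it earns
$X\ge J$, and $X=r+1$ if $J=r$. Hence $X$ stochastically dominates the integer
variable $W\le r+1$ with $\Prob(W\ge j)=1/j!$ for $1\le j\le r$ and
$\Prob(W=r+1)=1/r!$. Now
\[
\E W=\sum_{j=1}^r\frac1{j!}+\frac1{r!}\ge e-1,\qquad
\E W^2\le\sum_{j\ge1}\frac{2j-1}{j!}+\frac{2r+1}{r!}\le e+4<7 .
\]
For $0<\lambda\le2/\kappa$ we obtain
$\E e^{-\lambda X}\le1-\lambda(e-1)+7\lambda^2/2\le e^{-\lambda(e-1-7/\kappa)}$.
\end{proof}

\head{The rule for delayed CSI:} With complete feedback, a card player guesses
among the cards not yet seen \cite{dg}. The marking algorithm for paging
\cite{fiat} rests on the same idea. Here many users can be \Good{} in one slot,
and discarding all of them could exhaust the candidates after a single delivery.
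We discard them only when they form a small fraction of the candidates in their
cell.

Let $\varepsilon=1/\ln N$. If the pool has at most $r_0$ users at the start of
the frame, use the ACK rule. Otherwise initialize a set $U$ to be the pool. In
slot $t$, each cell $c$ that contains a nonempty part $U_{c,t}$ of $U$ proceeds
as follows.
\begin{enumerate}
\item Its BS schedules a uniformly random member of $U_{c,t}$, independently of
the other cells.
\item After the slot, it computes the fraction $p_{c,t}$ of $U_{c,t}$ that had
\Good{} channels. The pair $(c,t)$ is \emph{light} if $p_{c,t}\le\varepsilon$
and \emph{heavy} otherwise.
\item If the pair is light, all \Good{} members of $U_{c,t}$ are removed from
$U$. If it is heavy, only the served user, if any, is removed.
\end{enumerate}
A served user always leaves $U$, so $U$ remains a subset of the pool.

\begin{lemma}\label{lem:csi}
Let $r_0=\lceil N/\ln^3N\rceil$, $w=\ln N$ and $m=\ln N-5\ln\ln N-3$. For all
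sufficiently large $N$, this rule has yield $\rho=(1-1/\kappa)m$.
\end{lemma}

\begin{proof}
Consider a frame that is a cover and starts with $r$ users in the pool. If
$r\le r_0$, Lemma~\ref{lem:ack} gives $X\ge w\ge\rho$, and \eqref{eq:yield}
follows. Assume that $r>r_0$. Put $P_t=\sum_cp_{c,t}$, and let $P$ be the sum of
$P_t$ over the frame. We first show that $P\ge m$ on every sample path.

Let $b$ be the number of heavy pairs, so that $b\le P/\varepsilon$. At most $b$
users are removed from $U$ at heavy pairs. A user that remains in $U$ at the end
of the frame was served by $\OPT$ at some pair $(c,t)$. It was \Good{} there and
was not removed, so the pair is heavy. As $\OPT$ serves at most one user per
pair, there are at most $b$ such users. Hence all but at most $2b$ of the $r$
users are removed at light pairs.

Let $v_t$ equal $2b+1$ plus the number of users removed at light pairs in slot
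$t$ or later in the frame. Then $|U|\le v_t$ at the start of slot $t$. The
sequence $v_t$ starts at $r+1$ or more and equals $2b+1$ after the last slot.
Moreover,
\[
v_t-v_{t+1}=\sum_{c:\,(c,t)\text{ light}}p_{c,t}\,|U_{c,t}|
\le\min\{\varepsilon,P_t\}\,v_t .
\]
Therefore $\ln(v_t/v_{t+1})\le(v_t-v_{t+1})/v_{t+1}\le P_t/(1-\varepsilon)$.
Summing over the frame gives
\[
P\ge(1-\varepsilon)\ln\frac{r+1}{2b+1}.
\]
If $P>\ln N$, then $P\ge m$. Otherwise $2b+1\le3\ln^2N$, and so
$P\ge(1-\varepsilon)(\ln N-5\ln\ln N-\ln3)\ge m$.

The input is fixed, so the numbers $p_{c,t}$ are determined by the history
before slot $t$. Given that history, the number $D_t$ of deliveries in slot $t$
is a sum of independent Bernoulli variables with means $p_{c,t}$. Thus
$\exp(-\lambda D_t+(1-e^{-\lambda})P_t)$ has conditional expectation at most
$1$, and the product of these terms over the frame has expectation at most $1$.
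Since $X\ge\sum_tD_t$ and $P\ge m$, for $0<\lambda\le2/\kappa$ we get
\[
\E e^{-\lambda X}\le e^{-(1-e^{-\lambda})m}
\le e^{-\lambda(1-\lambda/2)m}\le e^{-\lambda\rho}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Take $B=\lfloor N^{1/4}\rfloor$. With ACK feedback, take $n=\lceil\sqrt N\rceil$
and use Lemma~\ref{lem:ack}. Then $Q=N+O(\sqrt N)$ and $\rho=e-1-O(N^{-3/4})$.
With delayed CSI, take $n=\lceil\ln N\rceil$ and use Lemma~\ref{lem:csi}. Then
$Q=N+O(N/\ln N)$ and $\rho=\ln N-O(\ln\ln N)$. In both cases
Lemma~\ref{lem:main} gives the stated bound.
\end{proof}

\section{Converse}

In both lower bounds, all users stay in one cell. The bounds therefore hold for
every $M\ge1$.

\subsection{Deterministic policies}

\begin{theorem}\label{thm:detlb}
For every $N\ge2$, every deterministic online policy $\mathcal A$ has
$\eta^{\mathcal A}\ge2N-1$, even with delayed CSI. Hence $\CMA$ is optimal among
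deterministic policies.
\end{theorem}

\begin{proof}
Fix an integer $D\ge4$ and let $T=(ND)^2$. We build the input by simulating
$\mathcal A$. Let $i(t)$ be the user it schedules in slot $t$, with $i(t)=1$ if
it idles. Define a counter by $q(1)=1$ and
\[
q(t)=\begin{cases}
q(t-1)+1&\text{if }i(t)=i(t-1)\text{ and }q(t-1)<D,\\
1&\text{otherwise.}
\end{cases}
\]
In slot $t$ all channels are \Good, except that the channel of $i(t)$ is \Bad{}
when $q(t)<D$. The sequence $q$ consists of runs $1,2,\dots,d$ with $d\le D$, so
its average $\bar q$ over the horizon is at most $(D+1)/2$.

\head{An upper bound on the cost of $\OPT$:} Consider the offline schedule that
always serves an oldest user among those with \Good{} channels. We show that
every age at time $t$ is at most $q(t)+N$. Let $s$ be the last service of a user
$i$ up to time $t$, with $s=0$ if there was none. Its age is $t-s+1$, so we may
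assume that $t\ge s+N$.

Every user $i'\ne i$ is served in $(s,s+N-1]$. Suppose not. One of $i,i'$ is
\Good{} in each of these slots, so each slot serves a user whose previous
service was at time $s$ or earlier. This produces $N-1$ distinct users other
than $i$ and $i'$, which is impossible.

Hence $i$ is the unique oldest user at the start of each slot $s+N,\dots,t$. As
it is not served, its channel is \Bad{} in all these slots. It follows that
$q(t)\ge t-s-N+1$, as required. We conclude that
$\Cost^{\OPT}\le T(\bar q+N)$.

\head{A lower bound on the cost of $\mathcal A$:} Deliveries occur only in slots
with $q(t)=D$. These slots are at least $D$ apart, and there are at most $T/D$
of them. For $t\ge ND$ we have
\[
C(t)\ge(N-1)D+q(t)-D\cdot\mathbf 1\{q(t)=D\}.
\]
This is clear if some user has never been served. Otherwise the last services of
the $N$ users span at least $(N-1)D$ slots, and when $q(t)<D$ the latest of them
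is at time $t-q(t)$ or earlier. The right side is at most $ND$, so its sum over
the slots $t<ND$ is at most $T$. Summing over $t$ gives
$\Cost^{\mathcal A}\ge T((N-1)D+\bar q-2)$. Therefore
\[
\eta^{\mathcal A}\ge1+\frac{(N-1)D-N-2}{\bar q+N}
\ge1+\frac{(N-1)D-N-2}{(D+1)/2+N},
\]
and the last expression tends to $2N-1$ as $D\to\infty$.
\end{proof}

\subsection{Randomized policies}

\begin{theorem}\label{thm:randlb}
Let $\gamma=e-1$ for ACK feedback and $\gamma=H_N$ for delayed CSI, and put
$K=N/\gamma$. For every $N\ge2$, every randomized online policy $\mathcal A$
with the corresponding feedback has
\[
\eta^{\mathcal A}\ge2K-6\sqrt K-6 .
\]
\end{theorem}

\begin{proof}
We may assume that the right side is positive. As in \cite{bs}, we use Yao's
principle. The input there picks the \Good{} user independently in each slot,
which costs $\OPT$ a coupon-collector factor of $\ln N$. We use random
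permutations instead, and separate them by long outages.

The input has $R$ rounds of $D>N$ slots each. In the first $N$ slots of a round,
the users are \Good{} one at a time, in a uniformly random order that is
independent of the other rounds. All other channel states are \Bad. Averaging
over this input,
$\E\,\Cost^{\mathcal A}\le\eta^{\mathcal A}\,\E\,\Cost^{\OPT}$.

\head{An upper bound on the cost of $\OPT$:} Serve the \Good{} user whenever
there is one. In the $j$th slot of a round, the maximum age is then at most
$D+j$ if $j<N$, and at most $j$ if $j\ge N$. Thus
\begin{equation}\label{eq:optub}
\Cost^{\OPT}\le R\big(D(D+1)/2+ND\big).
\end{equation}

\head{A lower bound on the cost of $\mathcal A$:} Condition on the random
choices of the policy, so that it becomes deterministic. Let $X$ be its number
of deliveries in a round. We claim that, conditionally on all earlier rounds,
\begin{equation}\label{eq:moments}
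\E X\le\gamma,\qquad\E X^2\le2\gamma^2 .
\end{equation}
The first bound is the card-guessing bound of \cite{dg}. We include a proof of
both.

With ACK feedback, fix $j$ of the first $N$ slots. If the first $j$ deliveries
of the round occur in exactly these slots, then the feedback up to the last of
them is determined. So are the users scheduled in them. The random order puts
these users in these slots with probability at most $(N-j)!/N!$. Summing over
the $\binom Nj$ choices gives $\Prob(X\ge j)\le1/j!$. Hence $\E X\le e-1$ and
$\E X^2\le\sum_{j\ge1}(2j-1)/j!=e+1\le2(e-1)^2$.

With delayed CSI, the conditional probability of a delivery in the $j$th slot,
$j\le N$, is at most $1/(N-j+1)$ whatever the past. Hence $\E X\le H_N$ and
$\E X^2\le H_N+H_N^2\le2H_N^2$. This proves \eqref{eq:moments}.

Consider $\ell<K$ consecutive rounds. Subtract from the number of deliveries in
each round its conditional mean given the earlier rounds. By
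\eqref{eq:moments}, the sum of these martingale differences has variance at most
$2\ell\gamma^2$. If the rounds contain $N$ or more deliveries, the sum is at
least $N-\ell\gamma=\gamma(K-\ell)$. Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Prob(\text{the $\ell$ rounds contain at least $N$ deliveries})
\le\frac{2K}{(K-\ell)^2}.
\end{equation}

Let $\ell_0=\lfloor K-\sqrt K\rfloor$, and let $t$ be one of the last $D-N$
slots of a round $r>\ell_0$. Suppose that $\ell\le\ell_0$ and that the rounds
$r-\ell+1,\dots,r$ contain fewer than $N$ deliveries. Then some user has not
been served after the $N$th slot of round $r-\ell$, so $C(t)\ge\ell D$. By
\eqref{eq:cheb},
\begin{align*}
\frac{\E\,C(t)}D&\ge\sum_{\ell=1}^{\ell_0}\Prob\big(C(t)\ge\ell D\big)
\ge\ell_0-\sum_{j\ge0}\frac{2K}{(\sqrt K+j)^2}\\
&\ge(K-\sqrt K-1)-2K\Big(\frac1K+\frac1{\sqrt K}\Big)=K-3\sqrt K-3 .
\end{align*}
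Consequently $\E\,\Cost^{\mathcal A}\ge(R-\ell_0)(D-N)D\,(K-3\sqrt K-3)$, and
this remains true after averaging over the random choices of the policy. Divide
by \eqref{eq:optub}, and let $R\to\infty$ and then $D\to\infty$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{sun}
Y.~Sun, I.~Kadota, R.~Talak and E.~Modiano.
\emph{Age of Information: A New Metric for Information Freshness}.
Synthesis Lectures on Communication Networks, 12(2), 2019.

\bibitem{bs}
R.~Bhattacharjee and A.~Sinha.
Competitive algorithms for minimizing the maximum age-of-information.
\emph{ACM SIGMETRICS Performance Evaluation Review}, 48(2):6--8, 2020.
arXiv:2005.05873.

\bibitem{sb}
A.~Sinha and R.~Bhattacharjee.
Optimizing the age-of-information for mobile users in adversarial and
stochastic environments. arXiv:2011.05563, 2020.

\bibitem{bbs}
S.~Banerjee, R.~Bhattacharjee and A.~Sinha.
Fundamental limits of age-of-information in stationary and non-stationary
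environments. In \emph{Proc.\ IEEE ISIT}, pages 1741--1746, 2020.
arXiv:2001.05471.

\bibitem{mbs}
A.~Mandal, R.~Bhattacharjee and A.~Sinha.
Optimizing age-of-information in adversarial environments with channel state
information. arXiv:2109.12353, 2021.

\bibitem{ssj}
A.~Srivastava, A.~Sinha and K.~Jagannathan.
On minimizing the maximum age-of-information for wireless erasure channels.
arXiv:1904.00647, 2019.

\bibitem{dg}
P.~Diaconis and R.~Graham.
The analysis of sequential experiments with feedback to subjects.
\emph{Annals of Statistics}, 9(1):3--23, 1981.

\bibitem{fiat}
A.~Fiat, R.~M. Karp, M.~Luby, L.~A. McGeoch, D.~D. Sleator and N.~E. Young.
Competitive paging algorithms.
\emph{Journal of Algorithms}, 12(4):685--699, 1991.

\end{thebibliography}

\end{document}
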